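# Einstein from Noise at Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aligning pure noise to a template and averaging reproduces the template. This effect is known as "Einstein from noise" (EfN). In practice the step is repeated: the average becomes the new template, and the same observations are realigned until nothing changes. This paper determines the outcome of this iteration under white Gaussian noise, in two regimes.

In the first regime, the number of observations is proportional to the dimension $d$, and the template has short-range autocorrelation. We prove that, with probability tending to one, every iterate, including the final one, has correlation at least $1-(\log d)^{-1+\varepsilon}$ with the template. The result extends to growing finite groups, abelian or not, of at most exponential size and with small characters. It also holds when the data contain a broadband signal unrelated to the template, with energy up to $(\log d)^{2-c}$ times the noise variance. This range includes signals that least squares recovers consistently from the same data.

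In the second regime, $d\ge4$ is fixed, the number of noise observations is infinite, and the template has zero mean and an otherwise non-vanishing spectrum. We prove that each iteration increases the spectral flatness and that the iterates converge to a multiple of the phase-only image of the template. We also compute the exact geometric rate.

## 1. Introduction

In the EfN experiment, a scientist believes that some observations are noisy, shifted copies of a template, although they contain only noise. Aligning them to the template and averaging gives an image that resembles the template [8, 9, 10]. Balanov, Huleihel and Bendory [1] explained a single such step. They showed that, as the number of observations $M$ diverges, the Fourier phases of the average converge to those of the template.

A reconstruction does not end after one step. The template is discarded, and the data are repeatedly realigned to their own average. One may hope that this *hard-assignment algorithm* eventually forgets where it started. The dependence of its final output on the template is posed as an open problem in [1], and so is the regime in which $M$ is proportional to $d$. We address both. The main difficulty is that the same data are reused an unbounded number of times, so errors that are small in one step could accumulate.

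**Main results.** Theorem 4.1 treats pure noise with fixed $d\ge 4$ and $M\to\infty$, for zero-mean templates whose other Fourier coefficients do not vanish. The iteration keeps the phases of the template and erases its magnitudes. Its limit is a multiple of the *phase-only image* of Oppenheim and Lim [11].

Our central result, Theorem 4.3, treats $M\asymp d\to\infty$ for templates with short-range autocorrelation. With probability tending to one, the entire trajectory stays within distance $(\log d)^{\varepsilon}$ of $\sqrt{2\log d}$ times the unit-norm template. Thus the converged algorithm returns Einstein.

Theorem 5.2 extends this conclusion to other finite groups and to data that contain a signal, under Assumption 5.1. Corollary 5.3 shows that the algorithm can return the template even when the global minimizer of its own objective returns the true signal. All results assume white Gaussian noise.

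**Organization.** Section 2 formulates the problem, and Section 3 reviews the motivation and earlier work. Section 4 states the results for pure noise, and Section 5 extends them. Section 6 discusses implications and limitations. The proofs are in the appendices.

## 2. Problem Formulation and Notation

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\varphi,\Phi$ for the standard normal density and distribution function. The expected maximum of $d$ independent standard normal variables is $m_d$. The cyclic shift by $\ell$ is $\mathcal T_\ell$.

**Problem formulation.** The template is $x\in\mathbb R^d$, and the observations are $y_1,\dots,y_M\in\mathbb R^d$. Starting from $\hat x^{(0)}=x$, the hard-assignment algorithm computes

$$
\hat R_i^{(t+1)}=\arg\max_{\ell}\,\langle y_i,\mathcal T_\ell\,\hat x^{(t)}\rangle,\qquad
\hat x^{(t+1)}=\frac1M\sum_{i=1}^M\mathcal T_{-\hat R_i^{(t+1)}}\,y_i. \tag{2.1}
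$$

Ties are broken by a fixed order. The first iterate is the EfN estimator of [1]. The iteration is alternating minimization of

$$
\sum_{i=1}^M\|y_i-\mathcal T_{\ell_i}z\|^2 \tag{2.2}
$$

over $z$ and the shifts $\ell_i$.

For $t\ge1$, optimality of the new shifts gives $\langle\hat x^{(t+1)}-\hat x^{(t)},\hat x^{(t)}\rangle\ge0$. Hence

$$
\|\hat x^{(t+1)}\|^2-\|\hat x^{(t)}\|^2\ \ge\ \|\hat x^{(t+1)}-\hat x^{(t)}\|^2. \tag{2.3}
$$

There are finitely many possible averages, so the sequence is eventually constant.

For $n\sim\mathcal N(0,I_d)$, let $\hat R$ maximize $\langle n,\mathcal T_\ell z\rangle$, and define

$$
\mathcal H(z)=\mathbb E\big[\mathcal T_{-\hat R}\,n\big],\qquad w(z)=\mathbb E\max_\ell\,\langle n,\mathcal T_\ell z\rangle .
$$

The map $\mathcal H$ is one step of (2.1) on infinitely many noise observations.

**Fourier space notation.** Let $\mathsf X$ be the unitary discrete Fourier transform (DFT) of $x$. Suppose that $\mathsf X[k]\ne0$ for all $k\neq0$. The *phase-only image* $x^\star$ is defined by $\mathsf X^\star[0]=0$ and

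$$
\mathsf X^\star[k]=\frac{1}{\sqrt{d-1}}\,\frac{\mathsf X[k]}{|\mathsf X[k]|},\qquad k\ne0 .
$$

The *spectral flatness* $\mathsf{SF}(x)\in(0,1]$ is the geometric mean of $(|\mathsf X[k]|^2)_{k\ne0}$ divided by its arithmetic mean.

**Assumptions.** We take $\|x\|=1$ and unit noise variance. Scaling the data scales the iterates $\hat x^{(t)}$, $t\ge1$, by the same factor. In Section 4, the observations $y_i=n_i$ are independent $\mathcal N(0,I_d)$ vectors.

## 3. Cryo-EM and Previous Work

**Iterative refinement.** Iteration (2.1) is the simplest model of reference-based refinement in cryo-electron microscopy (cryo-EM). Its sensitivity to the initial reference was studied numerically by Sigworth [8]. Template bias later became a central issue in the validation of cryo-EM structures [10].

**Previous work.** One-step theory is available for cyclic shifts [1], Gaussian mixtures [2] and Procrustes alignment [5]. For population $K$-means, the multi-step bounds in [2, 4] have the form $1-T^2\epsilon$ after $T$ steps, so they do not describe the final output. For expectation-maximization on pure noise, [3] proves that the population iterates keep their phases while tending to zero. Its finite-sample phase bound also grows with $T$.

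In dimensions much larger than the sample size, almost every partition can be a fixed point of Lloyd's algorithm [6, 7]. Our result does not require the initial assignment to be a fixed point. It holds for every fixed ratio $M/d$, however large.

The proof of Theorem 4.1 uses the concavity of Gaussian soft maxima in an invariant covariance. This fact is not ours; see Chen, Ho and Issa [12, Proposition 5.5]. The inequality $w\le w_\star$ below is also a special case of Mulgund's simplex theorem [14]. Our use of a logarithmic potential is modeled on analyses of multiplicative algorithms, such as Cover's [17].

The proof of Theorem 4.3 combines a potential with a union bound over transitions, as does the smoothed analysis of $k$-means [16]. That analysis bounds the running time, whereas we bound the distance traveled. Lemma C.1 is related to the density bounds of Bobkov and Chistyakov [18], and we derive it from the Gaussian Hölder inequality of [15].

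## 4. Main Results

### 4.1 Finite-dimensional signal

Let $z_0=x$, $z_{t+1}=\mathcal H(z_t)$ and $u_t=z_t/\|z_t\|$. With $\psi(s)=s+\varphi(s)/\Phi(s)$, put

$$
w_\star=\sqrt{\frac d{d-1}}\;m_d,\qquad
\lambda_d=1-\frac2d\cdot\frac{\int_{\mathbb R}\varphi^2\,\Phi^{d-2}\,\psi^2}{\int_{\mathbb R}\varphi^2\,\Phi^{d-2}} .
$$

**Theorem 4.1 (Convergence to the phase-only image).** *Fix $d\ge4$. Assume that $\mathsf X[0]=0$ and that $\mathsf X[k]\neq0$ for all $k\ne0$.*

1. *We have $w(x)\le w_\star$, with equality only if $x=x^\star$, and*
$$
\mathsf{SF}(\mathcal H(x))\ \ge\ \Big(\frac{w_\star}{w(x)}\Big)^2\,\mathsf{SF}(x). \tag{4.1}
$$
2. *As $t\to\infty$, $z_t\to w_\star x^\star$. For every $t\ge1$, we have $w_\star\,\mathsf{SF}(x)^{1/(2t)}\le\|z_t\|\le w_\star$.*
3. *We have $0\le\lambda_d<1$ and*
$$
u_{t+1}-x^\star=\lambda_d\,(u_t-x^\star)+O\big(\|u_t-x^\star\|^2\big).
$$
*Moreover, $1-\lambda_d\sim4(\log d)/d$ as $d\to\infty$.*
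4. *If $t_M\to\infty$ and $t_M/\sqrt M\to0$, then $\hat x^{(t_M)}\to w_\star x^\star$ in probability as $M\to\infty$.*

The proof is in Appendix A. It was observed in [1] that one step distorts the Fourier magnitudes. Inequality (4.1) gives the direction of this distortion: EfN whitens the template. In the limit only the phases remain, and these carry the edges and contours of an image [11].

### 4.2 High-dimensional regime

Let $G$ be the group of cyclic shifts, with identity $e$. Define

$$
a=\sqrt{2\log|G|},\qquad \rho(g)=\langle x,gx\rangle,\qquad \mathsf N(\epsilon)=\#\{g\in G:|\rho(g)|>\epsilon\}.
$$

Here $|G|=d$. Section 5 uses the same notation for other groups.

**Assumption 4.2 (Short-range autocorrelation).** *The sequence of templates satisfies:*

1. *$\max_{g\ne e}\rho(g)\le\rho_0$ for a constant $\rho_0<1$;*
2. *$\mathsf N(\epsilon)\le a^{o(1)}$ for every fixed $\epsilon>0$;*
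3. *$\log\mathsf N(a^{-2})\le a^{o(1)}$.*

All three conditions hold if $\max_{g\ne e}|\rho(g)|=o(1/\log d)$, a condition of the type used in [1]. Conditions 2 and 3 also hold whenever $\sum_g\rho(g)^2$ is bounded. This is the case if the power spectrum is at most a constant times its mean.

**Theorem 4.3 (The template is never forgotten).** *Let $d\to\infty$ with $M/d$ bounded away from $0$ and $\infty$. Suppose that Assumption 4.2 holds. Then, for every $\varepsilon>0$,*

$$
\mathbb P\Big[\ \sup_{t\ge1}\big\|\hat x^{(t)}-\sqrt{2\log d}\;x\big\|\le(\log d)^{\varepsilon}\Big]\longrightarrow1 .
$$

*In particular, for every $\varepsilon>0$, with probability tending to one, every iterate has normalized correlation at least $1-(\log d)^{-1+\varepsilon}$ with $x$.*

This is a special case of Theorem 5.2. The exponent $\varepsilon$ cannot be taken negative (Remark C.3).

The proof is a budget argument. The first step already brings $\|\hat x^{(t)}\|^2$ within $a^{o(1)}$ of the largest value available. By (2.3), the squared lengths of all later steps therefore sum to $a^{o(1)}$. This alone does not bound the distance traveled, since the algorithm could take very many short steps.

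However, traveling far forces most observations to be realigned many times. Each realignment should consume about $d/M^2$ of the budget, unless the changes made in one step nearly cancel. Our union bound cannot exclude an isolated cancellation. It does exclude a large constant number of independent cancellations in one neighborhood, and we show that this suffices.

## 5. Extension to Other Groups and to Data with a Signal

Now let $G$ be a finite group of orthogonal $d\times d$ matrices. In (2.1) and (2.2), replace $\mathcal T_\ell$ by $g\in G$ and $\mathcal T_{-\ell}$ by $g^{-1}$. The observations are

$$
y_i=g_i\theta+n_i ,
$$

where $\theta\in\mathbb R^d$ and the $g_i\in G$ are deterministic, and the $n_i$ are independent $\mathcal N(0,I_d)$ vectors.

**Assumption 5.1 (Group and signal).** *For some constant $c\in(0,1)$:*

1. *$|G|\to\infty$, $\log|G|=O(d)$, and $\chi:=\max_{g\ne e}|\operatorname{tr}g|/d\to0$;*
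2. *$\|\theta\|\le a^{2-c}$;*
3. *$|G|^{-1}\sum_g\langle\theta,gv\rangle^2\le|G|^{-2c}$ for every unit vector $v$;*
4. *$\max_g|\langle\theta,gx\rangle|=o(a)$.*

Condition 1 holds for the cyclic and dihedral groups. It also holds for periodic translations of a square image combined with quarter turns and flips. Conditions 2–4 are trivial when $\theta=0$. For cyclic shifts, condition 3 says that the signal is broadband: its DFT coefficients have modulus at most $d^{-c}$. Condition 4 says that the template is unrelated to the signal.

**Theorem 5.2 (Persistence of the template).** *Let $M/d$ be bounded away from $0$ and $\infty$. Suppose that Assumptions 4.2 and 5.1 hold. Then, for every $\varepsilon>0$,*

$$
\mathbb P\Big[\ \sup_{t\ge1}\|\hat x^{(t)}-a\,x\|\le a^\varepsilon\Big]\longrightarrow1 .
$$

**Corollary 5.3 (The template overrides a recoverable signal).** *In the setting of Theorem 5.2, suppose also that $\|\theta\|/a\to\infty$. Let $\hat\theta$ be a global minimizer of (2.2). Then, in probability,*

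$$
\min_g\frac{\|\hat\theta-g\theta\|}{\|\theta\|}\to0,
\qquad\text{whereas}\qquad
\sup_{t}\,\max_g\frac{|\langle\hat x^{(t)},g\theta\rangle|}{\|\hat x^{(t)}\|\,\|\theta\|}\to0 .
$$

The proofs are in Appendices B–D. For an example, take cyclic shifts and a signal with a typical random direction and $\|\theta\|^2=(\log d)^{3/2}$. This energy is far above the alignment threshold $2\log d$ of [19]. The data determine the signal, yet the algorithm converges to an image of the template.

## 6. Discussion and Outlook

**Implications to cryo-EM.** In the regime of Theorem 4.3, convergence of the refinement is not evidence of a signal. Neither is agreement between two halves of the data that are refined separately from the same template. On pure noise, the two final images have correlation tending to one, because both are close to that template.

**Comparison of the two regimes.** Whitening is slow: near the limit, its relaxation time is about $d/(4\log d)$ iterations. With $M\asymp d$ observations, the algorithm stops before it moves appreciably, so the magnitudes of the template survive along with its phases.

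**Limitations and future work.** Theorem 4.3 is asymptotic, with logarithmic rates, and gives no numerical guarantee at a given image size. Assumption 4.2 excludes templates dominated by a few frequencies. We do not determine the final output when $M/d\to\infty$, since Theorem 4.1(4) covers only $o(\sqrt M)$ iterations at fixed $d$. Colored noise, continuous rotations and tomographic projections are also not treated.

## References

[1] A. Balanov, W. Huleihel, T. Bendory. Einstein from noise: statistical analysis. arXiv:2407.05277.

[2] A. Balanov, T. Bendory, W. Huleihel. Confirmation bias in Gaussian mixture models. arXiv:2408.09718.

[3] A. Balanov, W. Huleihel, T. Bendory. Expectation-maximization for low-SNR multi-reference alignment. arXiv:2505.21435.

[4] A. Balanov, T. Bendory. A geometric analysis of initialization bias in spherical $K$-means in the weak signal regime. arXiv:2609.02205.

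[5] J. Yin, S. Ling. Statistical analysis of the structure from noise phenomenon in generalized Procrustes problems. arXiv:2611.13546.

[6] D. Silva-Sánchez, R. R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952.

[7] R. R. Lederman et al. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

[8] F. J. Sigworth. A maximum-likelihood approach to single-particle image refinement. *J. Struct. Biol.* 122, 1998.

[9] M. Shatsky, R. J. Hall, S. E. Brenner, R. M. Glaeser. A method for the alignment of heterogeneous macromolecules from electron microscopy. *J. Struct. Biol.* 166, 2009.

[10] R. Henderson. Avoiding the pitfalls of single particle cryo-electron microscopy: Einstein from noise. *PNAS* 110, 2013.

[11] A. V. Oppenheim, J. S. Lim. The importance of phase in signals. *Proc. IEEE* 69, 1981.

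[12] H.-B. Chen, F.-H. Ho, V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744.

[13] D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. arXiv:1801.04862.

[14] A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.

[15] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 2015.

[16] D. Arthur, B. Manthey, H. Röglin. k-means has polynomial smoothed complexity. arXiv:0904.1113.

[17] T. M. Cover. An algorithm for maximizing expected log investment return. *IEEE Trans. Inf. Theory* 30, 1984.

[18] S. G. Bobkov, G. P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199, 2014.

[19] E. Romanov, T. Bendory, O. Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. *SIAM J. Math. Data Sci.* 3, 2021.

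[20] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

# Appendix

**Appendix organization.** Appendix A proves Theorem 4.1. Appendix B bounds the budget and encodes the alignments that the algorithm can visit. Appendix C excludes repeated cancellations. Appendix D proves Theorem 5.2, and hence Theorem 4.3, and then Corollary 5.3.

## A. Proof of Theorem 4.1

We work in the subspace of zero-mean signals, which contains the range of $\mathcal H$. The covariance of the scores $\langle n,\mathcal T_\ell x\rangle$ is circulant, with eigenvalues $d\,p_k$, where $p_k=|\mathsf X[k]|^2$. Hence $w(x)=W(p)$ for a function $W$ on the cone of nonnegative vectors $(p_k)_{k\ne0}$ with $p_k=p_{d-k}$.

The function $W$ is continuous and homogeneous of degree $1/2$. It is smooth where all $p_k>0$, because the scores then have a nondegenerate density on the zero-mean subspace.

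At such a point, write the derivative of $W$ in direction $q$ as $\frac12\sum_k\kappa_kq_k$, with $\kappa_k=\kappa_{d-k}$. The maximizing shift is almost surely unique, so $\mathcal H=\nabla w$. The chain rule and Euler's identity give

$$
\text{DFT of }\mathcal H(x)=(\kappa_k\,\mathsf X[k])_{k\neq0},\qquad \sum_k\kappa_kp_k=W(p). \tag{A.1}
$$

### A.1 Concavity in the power spectrum

**Lemma A.1 (see [12]).** *The function $W$ is concave.*

For completeness, we derive this known fact from [13, Theorem 4], which states the following. Let $\mathsf g$ be a smooth, integrable, positive definite matrix weight on $\mathbb R^n$. For a matrix $U$ with columns $U_j$, put

$$
\mathcal K(U)=\sum_{j,l}U_j^\top(\partial_j\partial_l\mathsf g)U_l-\Big\|\mathsf g^{-1/2}\sum_j(\partial_j\mathsf g)U_j\Big\|^2 .
$$

If $\mathcal K\le0$ everywhere, then every $C^1$ field $h\in L^2(\mathsf g)$ with $\int\mathsf gh=0$ satisfies

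$$
\int h^\top\mathsf gh\le\int\sup_U\big\{2\operatorname{tr}\big((\nabla h)^\top\mathsf gU\big)+\mathcal K(U)\big\}. \tag{A.2}
$$

*Proof.* Fix $p>0$ and $\beta>0$. The vectors $v_\ell=\beta\mathcal T_\ell x$ are affinely independent. Let $\phi(z)=\log\sum_\ell e^{\langle v_\ell,z\rangle}$ and $H=\nabla^2\phi\succ0$. The derivatives of $\phi$ are the cumulants of $v_\ell$ under weights proportional to $e^{\langle v_\ell,z\rangle}$.

For a symmetric matrix $B$, affine independence gives a vector $b$ with $v_\ell^\top Bv_\ell=\langle b,v_\ell\rangle+\text{const}$. Put $\xi=v_\ell-\nabla\phi$ and $h=b-2B\nabla\phi$. Then $\xi^\top B\xi-\langle h,\xi\rangle$ does not depend on $\ell$. Therefore

$$
\nabla^3\phi[B,\cdot]=Hh,\qquad \nabla^4\phi[B,B]=h^\top Hh-2\operatorname{tr}(BHBH). \tag{A.3}
$$

Take $\mathsf g=\gamma H$, where $\gamma$ is the standard Gaussian density. Applying (A.3) to the symmetric part $S$ of $U$ gives

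$$
\mathcal K(U)=-\gamma\,\big[2\operatorname{tr}(SHSH)+\operatorname{tr}(U^\top HU)\big].
$$

Now let $B$ be the Fourier multiplier $q_k/p_k$. Replacing $p$ by $p+sq$ is equivalent to replacing the noise covariance by $I+sB$. The second derivative of $\mathbb E\phi$ at $s=0$ is thus $\frac14\mathbb E\nabla^4\phi[B,B]$.

The vector $\mathbb E[Hh]$ is shift invariant and has zero mean, so it vanishes. Since $\nabla h=-2BH$, inequality (A.2) gives

$$
\mathbb E[h^\top Hh]\le\mathbb E\sup_S\big\{-4\operatorname{tr}(BHSH)-2\operatorname{tr}(SHSH)\big\}=2\,\mathbb E\operatorname{tr}(BHBH).
$$

By (A.3), $\mathbb E\phi$ is concave in $p$. Divide by $\beta$, let $\beta\to\infty$, and use continuity at the boundary. ∎

### A.2 Expansion at the flat spectrum

Let $p_k=(1+\epsilon_k)/(d-1)$ with $\sum_k\epsilon_k=0$. Adding the same independent centered Gaussian variable to all scores does not change their expected maximum. Hence $W(p)$ equals $\sqrt{d/(d-1)}$ times the expected maximum of a $\mathcal N(0,I+D)$ vector. Here $D$ is symmetric, has zero diagonal and zero row sums, and satisfies $\sum_{i,j}D_{ij}^2=\|\epsilon\|^2$.

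For independent standard normal $Z_i$, let

$$
\Psi(\tau)=\mathbb E\max_i(Z_i+\tau_i)=\int\Big(\mathbf 1_{s>0}-\prod_i\Phi(s-\tau_i)\Big)\,ds .
$$

Subscripts on $\Psi$ denote partial derivatives at $0$. The first derivative of the expected maximum in direction $D$ is $\frac12\Psi_{12}\sum D_{ij}=0$. The second derivative is $\frac14\sum D_{ij}D_{i'j'}\Psi_{iji'j'}$.

Group the terms according to whether $\{i,j\}$ and $\{i',j'\}$ share two, one or no indices. The products $D_{ij}D_{i'j'}$ sum to $2\|\epsilon\|^2$, $-4\|\epsilon\|^2$ and $2\|\epsilon\|^2$, respectively. Moreover,

$$
\Psi_{1122}-2\Psi_{1123}+\Psi_{1234}=-\int\Phi^{d-4}(\varphi'\Phi-\varphi^2)^2=-\int\varphi^2\Phi^{d-2}\psi^2 .
$$

Integration by parts gives $m_d=d(d-1)\int\varphi^2\Phi^{d-2}$. Combining these identities,

$$
W(p)=w_\star\Big(1-\frac{1-\lambda_d}{8(d-1)}\|\epsilon\|^2+O(\|\epsilon\|^3)\Big). \tag{A.4}
$$

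Differentiation determines the $\kappa_k$ up to a common constant, and Euler's identity in (A.1) fixes that constant:

$$
\kappa_k=w_\star\Big(1-\frac{1-\lambda_d}{2}\,\epsilon_k+O(\|\epsilon\|^2)\Big). \tag{A.5}
$$

In particular, $\nabla w(x^\star)=w_\star x^\star$. By its definition, $\lambda_d<1$. Thus (A.4) and Lemma A.1 show that the flat spectrum is the unique maximizer of $W$ on $\{\sum_k p_k=1\}$.

### A.3 Proof of the theorem

**Spectral flatness.** Let $p>0$ and $q\ge0$. For every $s>0$, concavity and (A.1) give

$$
\sqrt s\,W(q)=W(sq)\le\tfrac12W(p)+\tfrac s2\sum_k\kappa_kq_k .
$$

Since $W(q)>0$ for $q\ne0$, letting $s\to\infty$ shows that every $\kappa_k$ is positive. So $\mathcal H$ preserves the phases, as found in [1]. Optimizing over $s$ gives

$$
W(q)^2\le W(p)\sum_k\kappa_kq_k. \tag{A.6}
$$

On the other hand, $w$ is convex in the signal. Its tangent inequality at $x^\star$, applied to the signal with the same phases and power spectrum $q$, gives

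$$
W(q)\ge w_\star\sum_k\sqrt{q_k/(d-1)}. \tag{A.7}
$$

Choose $q_k=1/((d-1)\kappa_k)$. By (A.6), (A.7) and the inequality of arithmetic and geometric means,

$$
W(p)\ge w_\star^2\Big(\frac1{d-1}\sum_k\kappa_k^{-1/2}\Big)^2\ge w_\star^2\prod_k\kappa_k^{-1/(d-1)} .
$$

Also $\langle\mathcal H(x),v\rangle\le w(v)$ for all $v$, so $\|\mathcal H(x)\|\le w_\star$. Therefore

$$
\frac{\mathsf{SF}(\mathcal H(x))}{\mathsf{SF}(x)}=\frac{\prod_k\kappa_k^{2/(d-1)}}{\|\mathcal H(x)\|^2}\ge\frac{w_\star^2}{w(x)^2}.
$$

This proves part 1.

**Convergence.** We have $w(u_t)=\langle z_{t+1},u_t\rangle\le\|z_{t+1}\|\le w(u_{t+1})$. Iterating (4.1) gives

$$
1\ge\mathsf{SF}(z_t)\ge\mathsf{SF}(x)\,\big(w_\star/\|z_t\|\big)^{2t}.
$$

This is the bound in part 2, and it implies $w(u_t)\to w_\star$. By compactness and uniqueness of the maximizer, the power spectrum of $u_t$ tends to the flat one. The phases are constant, so $z_t\to w_\star x^\star$.

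**Rate.** By (A.1) and (A.5), the new magnitudes are

$$
\kappa_k\sqrt{p_k}=\frac{w_\star}{\sqrt{d-1}}\Big(1+\frac{\lambda_d}2\,\epsilon_k+O(\|\epsilon\|^2)\Big).
$$

Their Euclidean norm is $w_\star+O(\|\epsilon\|^2)$, which gives the expansion in part 3. Monotonicity of the gradient of the convex function $w$ gives $\lambda_d\ge0$.

For the asymptotics, substitute $\upsilon=1-\Phi(s)$. As $\upsilon\to0$, we have $\varphi\sim\upsilon\sqrt{2\log(1/\upsilon)}$ and $\psi\sim\sqrt{2\log(1/\upsilon)}$. Hence, for $j=0,2$,

$$
\int\varphi^2\Phi^{d-2}\psi^j\,ds=\int_0^1\varphi\,\psi^j\,(1-\upsilon)^{d-2}\,d\upsilon\sim\frac{(2\log d)^{(j+1)/2}}{d^2}.
$$

Thus $1-\lambda_d\sim4(\log d)/d$.

**Finite samples.** The set of observations assigned to a given shift is an intersection of $d-1$ half-spaces. These sets form a VC class. By the maximal inequality for VC classes with a square-integrable envelope [20, Theorem 2.14.1], the empirical update differs from $\mathcal H$ by at most $\epsilon_M=O_{\mathbb P}(M^{-1/2})$, uniformly in the template. The mean of a template does not affect the alignment.

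By (A.1), the normalized magnitudes produced by $\mathcal H$ depend only on the input magnitudes. By part 3, their distance to the flat vector contracts by a factor $\lambda'<1$ in some ball around that vector. Choose $t_0$ so that the population iterate is in the interior of this ball. Continuity of $\mathcal H$ gives $\hat x^{(t_0)}\to z_{t_0}$ in probability.

After time $t_0$, the empirical distance $e_t$ to the flat vector satisfies $e_{t+1}\le\lambda'e_t+C\epsilon_M$. Each phase moves by at most $C\epsilon_M$ per step. Since $t_M\to\infty$ and $t_M\epsilon_M\to0$ in probability, part 4 follows. ∎

## B. Preliminaries for Theorem 5.2

### B.1 Notations

All inequalities below are for sufficiently large $d$, and "w.h.p." means with probability tending to one. It suffices to treat $0<\varepsilon<c$. Put $R=a^\varepsilon$.

A *labeling* is a vector $r\in G^M$. Define

$$
\bar y(r)=\frac1M\sum_ir_i^{-1}y_i,\qquad w_M(v)=\frac1M\sum_i\max_g\,\langle y_i,gv\rangle=\max_r\,\langle\bar y(r),v\rangle .
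$$

We call $r$ *optimal for $v$* if it attains the last maximum. The *overlap* of two labelings is

$$
\operatorname{ov}(r,r')=\frac1M\max_g\#\{i:r_i'=r_ig\}.
$$

We use the sets

$$
\mathcal C=\{v:\|v\|=1,\ \|v-x\|\le3R/a\},\qquad
\mathcal U=\{v:\|v\|\le1,\ \max_g|\langle\theta,gv\rangle|\le ca/2\}.
$$

For $v\in\mathcal C$, Assumption 5.1 gives $\max_g|\langle\theta,gv\rangle|\le o(a)+3a^{1-c+\varepsilon}=o(a)$. Hence $\mathcal C\subset\mathcal U$. Moreover, $\mathcal U$ contains each vector $s(v+gv')$ of norm at most one, where $v,v'\in\mathcal C$, $g\in G$ and $0\le s\le1$.

### B.2 The budget

**Lemma B.1.** *There is a deterministic $E\to\infty$ with $E=a^{o(1)}$ such that, w.h.p.,*

$$
\frac1M\sum_i\max_g|\langle n_i,gh\rangle|\le6a\|h\|\quad\text{for all }h\in\mathbb R^d, \tag{B.1}
$$

$$
\frac1M\sum_i\Big(\max_g\,\langle y_i,gv\rangle-a\Big)_+\le\frac Ea\quad\text{for all }v\in\mathcal U, \tag{B.2}
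$$

$$
w_M(x)\ge a-E/a. \tag{B.3}
$$

*Proof.* For a unit vector $h$, the left side of (B.1) has mean at most $2a$ and is $M^{-1/2}$-Lipschitz in the noise. It therefore exceeds $3a$ with probability at most $e^{-Ma^2/2}$. It is a seminorm in $h$, so a union bound over a $1/2$-net of size $5^d$ proves (B.1).

Fix $v\in\mathcal U$ and put $\mu_g=\langle\theta,gv\rangle$. The fraction of $g$ with $\mu_g>1/a$ is at most $a^2|G|^{-2c}$, and $e^{a\mu_g}\le|G|^c$ for every $g$. Hence

$$
\mathbb E\exp\Big(a\big(\max_g\langle y_i,gv\rangle-a\big)_+\Big)\le1+\frac1{|G|}\sum_ge^{a\mu_g}\le4 .
$$

By Markov's inequality, the left side of (B.2) exceeds $(\log4+4(d/M)\log a)/a$ with probability at most $a^{-4d}$. Take a union bound over an $a^{-3}$-net of $\mathcal U$ of size at most $(3a^3)^d$. On (B.1), the left side of (B.2) has Lipschitz constant at most $6a+\|\theta\|\le a^2$. This proves (B.2) whenever $E\ge C\log a$, for a suitable constant $C$.

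For (B.3), greedily select $J\ge|G|/\mathsf N(a^{-2})$ vectors $gx$ whose pairwise inner products are at most $a^{-2}$. The Sudakov–Fernique inequality and the standard expansion of $m_J$ give

$$
\mathbb E\max_g\,\langle n_i,gx\rangle\ge\sqrt{1-a^{-2}}\;m_J\ge a-C\,\frac{\log a+\log\mathsf N(a^{-2})}{a}.
$$

The maximizer for the noise alone is uniform on $G$. Evaluating the scores of $y_i$ at this maximizer shows that the signal lowers the expected maximum by at most $|G|^{-c}$. Finally, $\operatorname{Var}w_M(x)\le1/M=O(a^{-2})$. Chebyshev's inequality and Assumption 4.2(3) give (B.3). ∎

Put $L=E^2$ and $\nu=1/(6Ea)$. Call a unit vector $u$ *good* if $\|u-x\|\le2R/a$ and $w_M(u)\ge a-E/a$.

**Lemma B.2.** *Assume (B.2).*

1. *If $u$ is good and $r$ is optimal for $u$, then $\big\|\bar y(r)/\|\bar y(r)\|-u\big\|\le L/a$.*
2. *For the same $u$ and $r$, if $\|v-u\|\le\nu$, then $w_M(v)-\langle\bar y(r),v\rangle\le1/a$.*
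3. *Let $u,u'\in\mathcal C$ satisfy $\|u-u'\|\ge L/a$. Let $r,r'$ be labelings such that $\langle\bar y(r),u\rangle$ and $\langle\bar y(r'),u'\rangle$ are at least $a-E/a$. Then $\operatorname{ov}(r,r')\le24E/L^2$.*

*Proof.* If $u$ is good and $\|h\|\le1/a$, then the direction of $u+h$ lies in $\mathcal C$. By (B.2),

$$
w_M(u+h)\le(a+E/a)\,\|u+h\|. \tag{B.4}
$$

(1) Take $h\perp u$ with $\|h\|=1/a$. Then $\langle\bar y(r),u+h\rangle\le a+(E+1)/a$, while $\langle\bar y(r),u\rangle\ge a-E/a$. So the component of $\bar y(r)$ orthogonal to $u$ has norm at most $2E+1$. The angle between $\bar y(r)$ and $u$ is therefore at most $4E/a\le L/a$.

(2) The function $b(v)=w_M(v)-\langle\bar y(r),v\rangle$ is convex and nonnegative, and $b(u)=0$. Let $h=6E(v-u)$, so that $\|h\|\le1/a$. By (B.4),

$$
6E\,b(v)\le b(u+h)+b(u-h)\le(a+E/a)(2+a^{-2})-2(a-E/a)\le6E/a .
$$

(3) Fix $g$ and let $S=\{i:r'_i=r_ig\}$. We have $\|u-gu'\|\ge L/a$. For $g=e$ this is the hypothesis, and for $g\ne e$ it follows from Assumption 4.2(1). Thus $\|u+gu'\|\le s:=2-L^2/(4a^2)$, and $(u+gu')/s\in\mathcal U$.

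Applying (B.2) to the observations outside $S$ gives

$$
\sum_{i\in S}\langle y_i,r_iu\rangle\ge a|S|-2ME/a .
$$

The same bound holds for $r'$ and $u'$. Add the two bounds and apply (B.2) again:

$$
2a|S|-4ME/a\le\sum_{i\in S}\langle y_i,r_i(u+gu')\rangle\le s\,\big(a|S|+ME/a\big).
$$

Rearranging gives $|S|\le24ME/L^2$. ∎

### B.3 Encoding labelings by ranks

There are $|G|^M$ labelings, which is too many for a union bound. We instead describe a labeling by the ranks of its scores at a nearby deterministic point. For $v\in\mathcal C$ and $\beta>0$, define

$$
\operatorname{gap}_i(g)=\max_{g'}\,\langle y_i,g'v\rangle-\langle y_i,gv\rangle,\qquad Z_i(v)=\sum_ge^{-\beta a\operatorname{gap}_i(g)} .
$$

**Lemma B.3 (Few near-maximizers).** *Fix an integer $m\ge1$ and let $\beta=3m+10$. Then $\mathbb EZ_i(v)^m\le a^{o(1)}$, uniformly in $i$ and $v\in\mathcal C$.*

*Proof.* Let $\Gamma=\{g:|\rho(g)|>1/(8m)\}$ and $B=m|\Gamma|$, so that $B\le a^{o(1)}$. If $g^{-1}g'\notin\Gamma$, then $|\langle gv,g'v\rangle|\le1/(4m)$. Call a tuple $(h_1,\dots,h_m)\in G^m$ *separated* if $h_l^{-1}h_{l'}\notin\Gamma$ for all $l\ne l'$.

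Let $N_j$ be the number of labels with gap at most $j/a$. These labels contain at least $(N_j-B)_+^m$ separated tuples.

Fix $1\le j\le a^2$ and a separated tuple. Let $A$ be the set of noise vectors $n$ for which all $m$ labels have gap at most $j/a$ and $\max_g\langle n,gv\rangle\le(m+1)a$. Translate the noise by

$$
\xi=\frac{3j}a\sum_lh_lv .
$$

The score of each $h_l$ increases by at least $9j/(4a)$. The score of each label outside $\bigcup_lh_l\Gamma$ increases by at most $3j/(4a)$. So $A+\xi\subset A'$, where $A'$ is the event that, for each $l$, at most $B$ labels score at least as high as $h_l$. At most $B^m$ tuples can satisfy their events $A'$ simultaneously.

For $n\in A$, the ratio of the Gaussian densities at $n$ and $n+\xi$ is

$$
\exp\big(\langle n,\xi\rangle+\|\xi\|^2/2\big)\le\exp\big(3jm(m+1)+6jm\big)=e^{jm(\beta-1)}.
$$

Thus $\mathbb P(A)\le e^{jm(\beta-1)}\,\mathbb P(A')$. The bound on $\max_g\langle n,gv\rangle$ fails with probability at most $|G|^{-m}$. Summing over tuples gives

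$$
\mathbb E(N_j-B)_+^m\le B^me^{jm(\beta-1)}+1 .
$$

Hence $\|N_j\|_{L^m}\le3Be^{j(\beta-1)}$. This also holds for $j>a^2$, because then $N_j\le|G|\le e^j$. Finally, $Z_i(v)\le\sum_{j\ge1}N_je^{-\beta(j-1)}$, and Minkowski's inequality finishes the proof. ∎

Fix a maximal $\nu$-separated subset $\mathcal V$ of $\mathcal C$. Its size is at most $(3/\nu)^d\le a^{2d}$.

A *code* is a pair $(v,q)$ with $v\in\mathcal V$ and $q\in\{1,\dots,|G|\}^M$. Its labeling gives observation $i$ the label with the $q_i$-th largest score $\langle y_i,gv\rangle$, with ties broken by a fixed order. For a fixed code, the label of observation $i$ depends only on $n_i$.

**Lemma B.4 (Encoding).** *Fix $\eta>0$. There is a deterministic set $\mathcal Q$ of at most $a^{3\eta M}$ rank vectors such that the following holds w.h.p. Every labeling that is optimal for a good $u$ has a code $(v,q)$ with $\|v-u\|\le\nu$ and $q\in\mathcal Q$.*

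*Proof.* Choose a constant $m$ with $m\eta M\ge3d$. By Lemma B.3, independence and Markov's inequality,

$$
\mathbb P\Big[\prod_iZ_i(v)>a^{\eta M}\Big]\le a^{-3d+o(d)} .
$$

So w.h.p. $\prod_iZ_i(v)\le a^{\eta M}$ for all $v\in\mathcal V$.

Given $u$ and $r$, choose $v\in\mathcal V$ within $\nu$ of $u$. The rank of $r_i$ satisfies $q_i\le Z_i(v)\,e^{\beta a\operatorname{gap}_i(r_i)}$. By Lemma B.2(2), these gaps sum to at most $M/a$. Thus $\prod_iq_i\le T:=a^{\eta M}e^{\beta M}$.

Let $\mathcal Q$ be the set of all rank vectors with this property. Then

$$
|\mathcal Q|\le T^2\Big(\sum_{j\ge1}j^{-2}\Big)^M\le a^{3\eta M}. \qquad ∎
$$

## C. Excluding Repeated Cancellations

### C.1 A small-ball bound with data-dependent labels

We use the following inequality [15, Theorem 1]. Let $(\xi_1,\dots,\xi_f)$ be a centered Gaussian vector with block covariance $\Sigma$. If $\Sigma\preceq s\cdot\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{ff})$, then, for nonnegative measurable $F_i$,

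$$
\mathbb E\prod_iF_i(\xi_i)\le\prod_i\big(\mathbb EF_i(\xi_i)^s\big)^{1/s}. \tag{C.1}
$$

**Lemma C.1.** *Let $n=(n_1,\dots,n_f)$ consist of independent $\mathcal N(0,I_d)$ vectors. Let $\pi_i$ be a measurable function of $n_i$ with at most $N$ values. For each value $\pi=(\pi_1,\dots,\pi_f)$ in a set $\mathcal F$, suppose we are given $z^\pi\in\mathbb R^P$ and a $P\times fd$ matrix $B^\pi=[B_1,\dots,B_f]$. Assume that $Q=B^\pi(B^\pi)^\top$ and the blocks $B_i$ satisfy*

$$
\operatorname{tr}Q\ge\tfrac32P,\qquad\operatorname{tr}Q^2\le25P,\qquad\|B_i\|^2\le\Lambda/f .
$$

*Then, for $0<\delta\le1/250$,*

$$
\mathbb P\Big[\pi\in\mathcal F,\ \|B^\pi n-z^\pi\|\le\delta\sqrt P\Big]\le N^{2\Lambda}\,(250\,\delta)^{P/100}.
$$

A direct union bound would give the factor $N^f$ in place of $N^{2\Lambda}$, which would be too large for our purpose.

*Proof.* Fix a value $\pi\in\mathcal F$. It occurs on a product set $\mathcal E_1\times\dots\times\mathcal E_f$.

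Let $p$ be the number of eigenvalues of $Q$ that are at least one. Their sum is at least $P/2$, so the Cauchy–Schwarz inequality gives $p\ge P/100$. Project onto their eigenvectors and multiply by $Q^{-1/2}$. This contraction turns $B^\pi$ into a matrix $A=[A_1,\dots,A_f]$ with $AA^\top=I_p$ and $\|A_i\|^2\le\kappa:=\Lambda/f$.

With $\delta'=10\delta$ and a suitable $z$, the event for this value of $\pi$ is contained in

$$
\Omega=(\mathcal E_1\times\dots\times\mathcal E_f)\cap\{\|An-z\|\le\delta'\sqrt p\}.
$$

Let $\gamma$ denote standard Gaussian measure. Bounding the density of $An$ by its maximum gives $\gamma(\Omega)\le(\sqrt e\,\delta')^p$. If $\kappa\ge1/2$, there are at most $N^f\le N^{2\Lambda}$ values of $\pi$, and the lemma follows.

Suppose now that $\kappa<1/2$ and $\gamma(\Omega)>0$. Let $\mu=\mathbb E[n\mid\Omega]$. Then $\|A(n-\mu)\|\le2\delta'\sqrt p$ on $\Omega$. Define

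$$
F_i(\xi_i)=\mathbf 1_{\mathcal E_i}(\xi_i+\mu_i)\,e^{-(1-\kappa)\langle\mu_i,\xi_i\rangle},\qquad
\mathcal I=\int\prod_iF_i(\xi_i)\;e^{-\|A\xi\|^2/(2\delta'^2)}\,d\gamma(\xi).
$$

Substitute $\xi=n-\mu$, restrict the integral to $\Omega$, and apply Jensen's inequality:

$$
\mathcal I\ge e^{-2p}e^{\|\mu\|^2/2}\int_\Omega e^{\kappa\langle\mu,n-\mu\rangle}\,d\gamma(n)\ge e^{-2p}e^{\|\mu\|^2/2}\,\gamma(\Omega). \tag{C.2}
$$

For an upper bound, note that $\mathcal I=(1+\delta'^{-2})^{-p/2}\,\mathbb E\prod_iF_i(\xi_i)$, where $\xi\sim\mathcal N(0,\Sigma)$ and

$$
\Sigma=I-\frac{A^\top A}{1+\delta'^2}.
$$

We have $\Sigma\preceq I$ and $\Sigma_{ii}\succeq(1-\kappa)I$. So (C.1) applies with $s=1/(1-\kappa)$.

The density of $\xi_i$ with respect to $\gamma$ is at most $\det(\Sigma_{ii})^{-1/2}\le\exp(\operatorname{tr}A_i^\top A_i)$, and these traces sum to $p$. Also, $\int F_i^s\,d\gamma=e^{\|\mu_i\|^2/2}\gamma(\mathcal E_i)$. Therefore

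$$
\mathcal I\le(e\delta')^p\,e^{\|\mu\|^2/2}\prod_i\gamma(\mathcal E_i)^{1-\kappa}.
$$

Together with (C.2), this gives

$$
\gamma(\Omega)\le(e^3\delta')^p\prod_i\gamma(\mathcal E_i)^{1-\kappa}\le(250\,\delta)^{P/100}\prod_i\gamma(\mathcal E_i)^{1-\kappa}.
$$

For each $i$, Hölder's inequality bounds the sum of $\gamma(\mathcal E_i)^{1-\kappa}$ over the values of $\pi_i$ by $N^\kappa$. Summing over $\pi$ therefore costs a factor of at most $N^{\kappa f}=N^\Lambda$. ∎

### C.2 The union bound

Set

$$
K=\lceil1200/\varepsilon\rceil,\qquad\zeta=\frac1{100K^3},\qquad D=4KL,\qquad\delta=a^{-\varepsilon/3}.
$$

Choose a constant $\eta>0$ with $6K\eta M\le d$, and take $\mathcal Q$ from Lemma B.4.

Consider $K$ pairs of labelings $(r^j,\tilde r^j)$, $j=1,\dots,K$. Call this family *local* if its $2K$ labelings have codes in $\mathcal V\times\mathcal Q$ whose points $v$ lie within $5D/a$ of one another. Define

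$$
S_j=\{i:r_i^j\ne\tilde r_i^j\},\qquad F_j=S_j\setminus\bigcup_{l<j}S_l,\qquad V_j=M\big(\bar y(\tilde r^j)-\bar y(r^j)\big).
$$

**Proposition C.2.** *W.h.p., no local family satisfies either of the following conditions.*

- **(I)** *For every $j$, $|S_j|\ge M/(4K)$ and $\|V_j\|^2\le\delta^2d\,|S_j|$. In addition, any two labelings from different pairs have overlap at most $\zeta$.*
- **(II)** *For every $j$, $F_j\ne\emptyset$ and $\|V_j\|^2\le\delta^2d\,|F_j|$.*

*Proof.* The first point $v$ has at most $a^{2d}$ choices. By a volume bound, each further point has at most $(1+60DE)^d=a^{o(d)}$ choices. The rank vectors have at most $a^{6K\eta M}\le a^d$ choices. The sets $S_j$ have at most $2^{KM}=a^{o(d)}$ choices. The total is at most $a^{3d+o(d)}$.

Since $\log|G|=O(d)$, it suffices to bound the probability of each condition, for fixed codes and fixed sets $S_j$, by

$$
|G|^{O(1)}(250\,\delta)^{Kd/100}\le a^{-4d+o(d)}. \tag{C.3}
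$$

Write $C_{ji}=(\tilde r_i^j)^{-1}-(r_i^j)^{-1}$, so that $V_j=\sum_{i\in S_j}C_{ji}y_i$. Always $\|C_{ji}\|\le2$. When the two labels differ,

$$
\operatorname{tr}C_{ji}C_{ji}^\top\ge2d(1-\chi)\ge3d/2 .
$$

**Condition (I).** Let $\pi_i$ consist of the $2K$ labels of observation $i$, so that $N=|G|^{2K}$. Let $\mathcal F$ be the set of values that produce the prescribed sets $S_j$ and satisfy the overlap condition. Let $B^\pi$ have blocks $C_{ji}/\sqrt{|S_j|}$. Then $P=Kd$, $f=M$, and we may take $\Lambda=16K^2$.

The diagonal blocks of $Q$ satisfy $\operatorname{tr}Q_{jj}\ge3d/2$ and $\operatorname{tr}Q_{jj}^2\le16d$.

For $j\ne l$, the matrix $\sqrt{|S_j||S_l|}\,Q_{jl}$ is a signed sum of four matrices of the form $\sum_ir_i^{-1}r'_i$, each with $\operatorname{ov}(r,r')\le\zeta$. Put $h_i=r_i^{-1}r_i'$. Then

$$
\Big\|\sum_ih_i\Big\|_F^2=\sum_{i,i'}\operatorname{tr}(h_i^{-1}h_{i'})\le dM^2(\zeta+\chi)\le2\zeta dM^2 .
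$$

Hence $\|Q_{jl}\|_F^2\le512K^2\zeta d$, and

$$
\operatorname{tr}Q^2\le16Kd+512K^4\zeta d\le25Kd .
$$

Condition (I) implies $\|B^\pi y\|^2\le\delta^2Kd$. Absorb the signal into $z^\pi$. Lemma C.1 now gives (C.3).

**Condition (II).** Let $\mathcal A_j$ be the event that $r_i^j\ne\tilde r^j_i$ for all $i\in F_j$ and

$$
\Big\|\sum_{i\in S_j}C_{ji}y_i\Big\|^2\le\delta^2d\,|F_j| .
$$

This event depends only on the observations in $S_j$. Condition on all observations outside $F_j$. They determine $\mathcal A_1,\dots,\mathcal A_{j-1}$.

Apply Lemma C.1 to the observations in $F_j$, with blocks $C_{ji}/\sqrt{|F_j|}$ and with $P=d$, $N=|G|^2$, $\Lambda=4$. The signal and the conditioned terms go into $z^\pi$. The conditional probability of $\mathcal A_j$ is at most $|G|^{16}(250\,\delta)^{d/100}$. Multiplying these $K$ bounds gives (C.3). ∎

**Remark C.3.** Apply Lemma C.1 to the labeling $r$ of the first iteration, with $B_i=\sqrt{2/M}\,r_i^{-1}$ and a small constant $\delta$. It shows that $\|\hat x^{(1)}-ax\|\ge\delta\sqrt{d/(2M)}$ w.h.p. So Theorems 4.3 and 5.2 fail for every negative exponent.

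## D. Proof of Theorem 5.2 and Corollary 5.3

We work on the events of Lemma B.1, Lemma B.4 and Proposition C.2. The rest of the argument is deterministic.

Write $x_t=\hat x^{(t)}$ and $u_t=x_t/\|x_t\|$. For $t\ge1$, we have $x_t=\bar y(r^{(t)})$, where $r^{(t)}$ is optimal for $u_{t-1}$. Hence

$$
w_M(u_{t-1})\le\|x_t\|\le w_M(u_t). \tag{D.1}
$$

Let $\tau$ be the first time at which $\|u_t-x\|>R/a$. We suppose that $\tau<\infty$ and derive a contradiction.

**The total cost is small.** By (B.3), (D.1), Lemma B.2(1) and induction, the vectors $u_0,\dots,u_\tau$ are good, and consecutive ones are within $L/a$ of each other. By (B.2),

$$
a-E/a\le\|x_t\|\le a+E/a,\qquad1\le t\le\tau. \tag{D.2}
$$

Call $\|x_{t+1}-x_t\|^2$ the *cost* of step $t$. By (2.3) and (D.2), steps $1,\dots,\tau-1$ have total cost at most $4E$.

**Some stretch has very small cost.** Starting at time $1$, cut the trajectory up to time $\tau$ into consecutive stretches. A stretch ends when $u_t$ first reaches distance $D/a$ from its value at the start of the stretch.

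A complete stretch has displacement at most $2D/a$. So there are at least $R/(2D)-1=a^{\varepsilon-o(1)}$ complete stretches. One of them, say $[t',t'']$, satisfies

$$
\sum_{t'\le t<t''}\|x_{t+1}-x_t\|^2\le a^{-\varepsilon+o(1)}<\frac{\delta^2d}{4KM}. \tag{D.3}
$$

For $t\in[t',t'']$, the vector $u_{t-1}$ is good and lies within $2D/a$ of $u_{t'}$. By Lemma B.4, any $K$ pairs $(r^{(t)},r^{(t+1)})$ from this stretch form a local family.

**The stretch contains $K$ separated intervals.** Put $\varrho_t=a\|u_t-u_{t'}\|$ for $t\in[t',t'']$. This sequence starts at $0$, reaches $4KL$, and changes by at most $L$ per step.

For $j=1,\dots,K$, let $t_j^+$ be the first time with $\varrho_t\ge4jL$. Let $t_j^-$ be the last earlier time with $\varrho_t\le(4j-1)L$. On the interval $I_j=[t_j^-,t_j^+]$,

$$
(4j-2)L\le\varrho_t\le(4j+1)L .
$$

Thus $\|u_s-u_t\|\ge L/a$ whenever $s$ and $t$ lie in different intervals, or are the two endpoints of one interval. In both cases, (D.2) and Lemma B.2(3) give

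$$
\operatorname{ov}(r^{(s)},r^{(t)})\le24/E^3\le\zeta. \tag{D.4}
$$

Call a step *large* if it changes at least $M/(4K)$ labels.

**Case 1: every interval contains a large step.** Choose one large step from each interval. By (D.3), each satisfies

$$
\|V_j\|^2=M^2\|x_{t+1}-x_t\|^2\le\frac{\delta^2dM}{4K}\le\delta^2d\,|S_j| .
$$

Together with (D.4), this is condition (I), which contradicts Proposition C.2.

**Case 2: some interval $I_j$ contains no large step.** For each step $t$ in $I_j$, let $f_t$ be the number of observations whose label changes at that step for the first time within $I_j$. By (D.4), the labelings at the two endpoints differ on at least $M/2$ observations. Hence $\sum_tf_t\ge M/2$.

Call step $t$ *cheap* if $f_t>0$ and $M^2\|x_{t+1}-x_t\|^2\le\delta^2d\,f_t$. By (D.3), the steps that are not cheap contribute less than $M/(4K)$ to $\sum_tf_t$. So the cheap steps contribute more than $M/4$. Each of them contributes less than $M/(4K)$, so there are at least $K$ cheap steps.

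Take $K$ cheap steps in chronological order. If the $l$-th of them occurs at time $t$, then the set $F_l$ of the resulting family contains the $f_t$ observations counted at that step. The family therefore satisfies condition (II), which again contradicts Proposition C.2.

**Conclusion.** We have shown that $\tau=\infty$. The induction leading to (D.2) then applies at all times, and

$$
\|x_t-ax\|\le E/a+R\le2a^\varepsilon\qquad\text{for all }t\ge1 .
$$

Since $\varepsilon$ can be taken arbitrarily small, Theorem 5.2 follows. Theorem 4.3 is the case of cyclic shifts with $\theta=0$. Its correlation bound follows from $1-\langle u_t,x\rangle=\|u_t-x\|^2/2$. ∎

**Proof of Corollary 5.3.** Minimizing (2.2) over $z$ first shows that $\hat\theta=\bar y(r)$ for a labeling $r$ that maximizes $\|\bar y(r)\|$.

For any labeling, write $\bar y(r)=\bar\theta+\bar n$, where $\bar\theta$ is an average of $M$ points in the orbit of $\theta$. By (B.1), $\|\bar n\|\le6a$. The true labeling has $\|\bar y\|\ge\|\theta\|-6a$. Hence the maximizing labeling has $\|\bar\theta\|\ge\|\theta\|-12a$.

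The mean squared distance from its $M$ orbit points to $\bar\theta$ equals $\|\theta\|^2-\|\bar\theta\|^2\le24a\|\theta\|$. Therefore

$$
\min_g\|\hat\theta-g\theta\|\le6a+\sqrt{24a\|\theta\|}=o(\|\theta\|).
$$

For the iterates, Theorem 5.2 and Assumption 5.1(4) give, w.h.p. and uniformly in $t$ and $g$,

$$
\frac{|\langle u_t,g\theta\rangle|}{\|\theta\|}\le\|u_t-x\|+\frac{o(a)}{\|\theta\|}=o(1). \qquad ∎
$$
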